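\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator*{\argmax}{argmax}
\def\bE{\mathbf{E}}
\def\bR{\mathbf{R}}
\def\cL{\mathcal{L}}
\def\cD{\mathcal{D}}

\begin{document}
\title{The rate $1/T$ for nonsmooth problems on domains\\ without a good proximal setup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cox, Juditsky and Nemirovski showed that a concave function given by a Fenchel-type representation can be maximized at the rate $1/\sqrt T$ over a domain with no good proximal setup, provided that the dual domain has one. We show that the rate $1/T$, where $T$ counts products with the operator of the representation, does not need a good proximal setup on either side. The constant in our bound is the norm of this operator times two martingale constants of the domains. These constants grow at most logarithmically with the dimension for subsets of all unit $\ell_p$ and Schatten balls, $1\le p\le\infty$.

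We give explicit deterministic algorithms, with the same rate up to logarithms, in two cases. In the first, the primal domain is any convex subset of an $\ell_\infty/\ell_2$ ball given by a Linear Optimization oracle, and the dual domain has a Euclidean, entropy or matrix entropy setup. In the second, both domains are direct products of any number of balls, simplices and spectrahedra. In particular, spectral norm regression over a box is solved in $\widetilde O(L/\epsilon)$ first order steps, where $L$ is the true operator norm.
\end{abstract}

\section{Introduction}
\paragraph{Motivation and background.}
Let $X,Y$ be convex compact sets in Euclidean spaces $E_x,E_y$, let $\psi$ be convex and Lipschitz continuous on $Y$, and put
\[
F(x,y)=\langle x,Ay+a\rangle+\psi(y).
\]
We study the pair of problems
\[
(P)\quad\max_{x\in X}\Big[f_*(x):=\min_{y\in Y}F(x,y)\Big],\qquad
(D)\quad\min_{y\in Y}\Big[f(y):=\max_{x\in X}F(x,y)\Big].
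\]
The quantity $\Gap(x,y)=f(y)-f_*(x)$ is the sum of the errors of $x$ in $(P)$ and of $y$ in $(D)$. Given norms $\|\cdot\|_x$, $\|\cdot\|_y$, we write
\[
\|A\|=\max\{\langle u,Av\rangle:\|u\|_x\le1,\ \|v\|_y\le1\}.
\]
A \emph{proximal setup} for a set consists of a norm and a continuous function $\omega$ that is strongly convex on the set, with modulus 1, in this norm. Its size is $\Omega=\sqrt{2(\max\omega-\min\omega)}$. Below, $O(1)$ denotes an absolute constant and $\widetilde O$ hides logarithmic factors.

For affine $\psi$, smoothing \cite{Nes} and Mirror Prox \cite{Nem04} reach the gap $O(1)\|A\|\Omega_X\Omega_Y/T$ in $T$ steps. Cox, Juditsky and Nemirovski \cite{CJN} identified two situations in which this is of little use. Either the prox-mapping of $X$ is expensive, as for a nuclear norm ball, or $\Omega_X$ is large. The second happens for the unit ball of
\[
\|x\|_{\infty|2}=\max_{1\le i\le M}\|x^i\|_2,\qquad x=[x^1;\dots;x^M],
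\]
and in particular for the box: here $\Omega_X\ge\sqrt M$. Their main result is that if $X$ lies in the $\|\cdot\|_x$-ball of radius $R$ and has a Linear Optimization (LO) oracle, then $T$ steps of a dual subgradient method with accuracy certificates give
\begin{equation}\label{old}
\Gap\le O(1)\,\frac{(R\|A\|+L_\psi)\,\Omega_Y}{\sqrt T}.
\end{equation}
Here $L_\psi$ bounds the subgradients of $\psi$. Each step uses an LO call and a product with each of $A$ and $A^*$. To our knowledge, the later progress on (\ref{old}) is as follows.

$\bullet$ The order $\epsilon^{-2}$ of the number of \emph{LO calls} cannot be improved in high dimension by methods that output convex combinations of the oracle's answers \cite{Lan13}; see also \cite{GS}. Conditional gradient sliding \cite{LZ} keeps this number and reduces the number of \emph{products with $A$ and $A^*$} to order $\epsilon^{-1}$. It uses a Euclidean norm on $E_x$, so that on box-type domains the factor $\sqrt M$ returns. Black-box smooth minimization over a box admits no acceleration beyond logarithmic factors \cite{GN}.

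$\bullet$ When $X$ is a box and $Y$ a simplex, Sherman's area convexity \cite{She} gives $\widetilde O(\|A\|/\epsilon)$ steps, using a regularizer built from the absolute values of the entries of $A$. Jambulapati and Tian \cite{JT} extended it to a spectrahedron $Y$, with $A^*x=\sum_ix_iA_i$. Their bound involves $\|\sum_i|A_i|\|$, which can exceed $\|A\|$ by a power of the dimension.

$\bullet$ For simplex--simplex and ball--simplex games, $\widetilde O(\epsilon^{-2/3})$ products suffice \cite{KOS}; there both domains have good setups. Mirror Descent can also be beaten when the Lipschitz condition is stronger than the geometry of the domain requires, for example a Euclidean condition on an $\ell_1$ ball \cite{MG,Log}. No such condition is assumed in (\ref{old}).

\paragraph{Contents of this paper.}
We replace $\Omega$ by a different size of a convex set. For a sequence $z_0,\dots,z_N$ in a normed space and independent uniform signs $\xi_t$, put
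\begin{equation}\label{rad}
\Rad(z)=\Big(\bE_\xi\Big\|\sum_{t=1}^N\xi_t(z_t-z_{t-1})\Big\|^2\Big)^{1/2}.
\end{equation}
For a convex compact set $Z$, let $\beta(Z)$ be the supremum of $(\bE\Rad^2(z))^{1/2}$ over all $Z$-valued martingales $z$ of finite length on finite probability spaces. We prove three results.
\begin{enumerate}
\item For all $X,Y$ and all norms, there is a deterministic method with
\[
\Gap\le\|A\|\,\beta(X)\,\beta(Y)/T
\]
after $2T+1$ products with $A$ and $A^*$ (Theorem \ref{thm:general}). For subsets of a unit $\ell_p$ or Schatten ball of order $n$, one has $\beta\le O(1)\ln(2n)$ for every $p\in[1,\infty]$. This theorem counts products only, and makes no claim about the remaining computation.
\item In the oracle model of \cite{CJN} with $\|\cdot\|_x=\|\cdot\|_{\infty|2}$, an explicit algorithm needs $\widetilde O(R\|A\|\Omega_Y/\epsilon)$ products when $Y$ has a Euclidean, entropy or matrix entropy setup (Theorem \ref{thm:LO}). The bound does not depend on $M$. Up to logarithms, no other oracle is called more often than (\ref{old}) requires. If $X$ is the whole ball and $\psi$ is affine, a step costs about as much as a step of Mirror Descent.
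\item If $X$ and $Y$ are both direct products of balls, simplices and spectrahedra, and $\psi$ is affine, an explicit algorithm needs $\widetilde O(\max_{X\times Y}|\langle x,Ay\rangle|/\epsilon)$ steps (Theorem \ref{thm:products}). In this case neither domain has a good proximal setup.
\end{enumerate}
The rate $1/T$ is optimal for these classes of problems, since they contain least squares on a Euclidean ball, for which deterministic methods cannot do better \cite{Nem92,OX}. Our improvement concerns the second of the two situations above. We do not lower the cost of working with a nuclear norm ball through its LO oracle.

The closest conceptual precedent is the work of Foster, Rakhlin and Sridharan \cite{FRS}, who linked unconditionality of martingale differences (UMD) to online regret bounds in terms of Rademacher averages of the \emph{losses}. What is new here is the control of the Rademacher average of the \emph{moves} of a player, and its use for acceleration. Other borrowed ideas are credited where they appear.

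Section \ref{sec:dual} reduces $(P)$ and $(D)$ to an online problem on each domain. Section \ref{sec:sel} solves this problem in three settings. Section \ref{sec:LO} treats domains given by an LO oracle, and Section \ref{sec:ex} contains examples. Two technical proofs are in the appendix.

\section{Duality and stable selectors}\label{sec:dual}
\subsection{Situation}
We assume that $X$ and $Y$ are not singletons. Let $\cL>0$ satisfy
\begin{equation}\label{L}
\langle u,Av\rangle\le\cL\|u\|_x\|v\|_y\qquad\forall u\in{\rm span}(X-X),\ v\in{\rm span}(Y-Y).
\end{equation}
Any positive upper bound on $\|A\|$ will do.

A \emph{selector} with horizon $N$ on a convex compact set $Z$ is a deterministic rule of the following kind. It first outputs $z_0\in Z$. For $t=1,\dots,N$, it receives a continuous convex function $\phi_t$ on $Z$ and, \emph{having seen it}, outputs $z_t\in Z$. Its \emph{residual} is
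\[
\Res=\max_{u\in Z}\sum_{t=1}^N[\phi_t(z_t)-\phi_t(u)].
\]
For affine inputs, $\Res/N$ is the resolution of the accuracy certificate with equal weights, in the terminology of \cite{NOR,CJN}. A selector is \emph{stable of order $p\in\{1,2\}$, with constant $\beta$ and weight $\lambda>0$}, if for all inputs
\begin{equation}\label{stable}
\Res\le\lambda\,[\beta^p-\Rad^p(z)].
\end{equation}
From Section \ref{sec:multi} on, only affine inputs are considered.

Note that $\Rad$ is a norm of the sequence of increments. By Jensen's inequality, it does not increase when some increments are replaced by zero. Hence (\ref{stable}) also holds for a run stopped before round $N$: complete the input with zero functions.

\subsection{Main observation}
Take a selector on $X$ with horizon $2T$, a selector on $Y$ with horizon $T$ and initial output $y_0$, and a tolerance $\eta\ge0$. For $t=1,\dots,T$, do the following.
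\begin{itemize}
\item[(a)] Give the linear form $-(Ay_{t-1}+a)$ to the selector on $X$, and call its output $x_t$.
\item[(b)] Give the selector on $Y$ a function $\phi_t\le F(x_t,\cdot)$ whose output $y_t$ satisfies $\phi_t(y_t)\ge F(x_t,y_t)-\eta$. For instance, $\phi_t=F(x_t,\cdot)$ works with $\eta=0$.
\item[(c)] Put $\delta_t=Ay_t-Ay_{t-1}$. Give the linear form $-\delta_t$ to the selector on $X$, and call its output $x_t^+$.
\end{itemize}
Return $\widehat x=T^{-1}\sum_{t=1}^Tx_t$ and $\widehat y=T^{-1}\sum_{t=1}^Ty_t$. This takes $T+1$ products with $A$ and $T$ products with $A^*$. The order of the steps is that of the predictor--corrector method of \cite{CT}; compare also the optimistic game dynamics of \cite{RS,WA}. Subscripts $X,Y$ on $\Res$ and $\Rad$ refer to the two selectors.

\begin{proposition}\label{prop:main}
{\rm(i)} One has
\begin{equation}\label{main}
T\Gap(\widehat x,\widehat y)\le\Res_X+\Res_Y+\sum_{t=1}^T\langle x_t^+-x_t,\delta_t\rangle+T\eta.
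\end{equation}
{\rm(ii)} Let both selectors be stable of order 2, with constants $\beta_X,\beta_Y$ and weights $\lambda_X=\cL\beta_Y/(2\beta_X)$, $\lambda_Y=\cL\beta_X/(2\beta_Y)$. Then
\[
\Gap(\widehat x,\widehat y)\le\cL\beta_X\beta_Y/T+\eta.
\]
\end{proposition}
\begin{proof}
For $u\in X$ and $v\in Y$, convexity gives
\[
T[F(u,\widehat y)-F(\widehat x,v)]\le\sum_t\langle u-x_t,Ay_t+a\rangle+\sum_t[F(x_t,y_t)-F(x_t,v)].
\]
By (b), the second sum is at most $\Res_Y+T\eta$. The terms of the first sum equal
\[
\langle u-x_t,Ay_{t-1}+a\rangle+\langle u-x_t^+,\delta_t\rangle+\langle x_t^+-x_t,\delta_t\rangle.
\]
The first two of these add up, over $t$, to at most $\Res_X$. This proves (i).

By orthogonality of the signs and (\ref{L}),
\begin{align*}
\sum_t\langle x_t^+-x_t,\delta_t\rangle
&=\bE_\xi\Big\langle\sum_t\xi_t(x_t^+-x_t),\,A\sum_t\xi_t(y_t-y_{t-1})\Big\rangle\\
&\le\cL\Rad_X\Rad_Y\le\lambda_X\Rad_X^2+\lambda_Y\Rad_Y^2.
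\end{align*}
We used that the vectors $x_t^+-x_t$ are among the increments of the selector on $X$. By (\ref{stable}), the right-hand side of (\ref{main}) is now at most $\lambda_X\beta_X^2+\lambda_Y\beta_Y^2+T\eta=\cL\beta_X\beta_Y+T\eta$.
\end{proof}

\paragraph{Discussion.}
The classical analysis bounds the sum in (\ref{main}) term by term. It must then control $\sum_t\|x_t^+-x_t\|_x^2$, either by strong convexity, which brings in $\Omega_X$, or by the trivial estimate $4R^2T$, which leads to the rate (\ref{old}). On a box, moves in different coordinates add up in this sum. They do not add up in $\Rad$.

\section{Building stable selectors}\label{sec:sel}
\subsection{Stable selectors, I: arbitrary convex sets}
\begin{proposition}\label{prop:exist}
For every convex compact $Z$, norm, horizon $N$ and weight $\lambda>0$, there is a selector that is stable of order 2 with constant $\beta(Z)$.
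\end{proposition}
The proof uses minimax duality in the manner familiar from online learning \cite{AABR}.
\begin{proof}
Let $H$ be the set of input sequences of lengths $0,\dots,N$. A selector is a point of $Z^H$, and this set is compact in the product topology. To an input $\phi=(\phi_1,\dots,\phi_N)$ and a point $u\in Z$ associate the function
\[
c_{\phi,u}=\sum_t[\phi_t(z_t)-\phi_t(u)]+\lambda\Rad^2(z)
\]
on $Z^H$. It depends on $N+1$ coordinates, and is convex and continuous. We need a point at which all these functions are at most $\lambda\beta^2(Z)$.

By compactness it suffices to treat finitely many pairs $(\phi,u)$. By the finite-dimensional minimax theorem, it then suffices to find, for each probability distribution on these pairs, a selector with $\bE c_{\phi,u}\le\lambda\beta^2(Z)$. Take
\[
z_t=\bE[u\mid\phi_1,\dots,\phi_t],\qquad0\le t\le N,
\]
with arbitrary outputs on histories of probability zero. Jensen's inequality gives $\bE\phi_t(z_t)\le\bE\phi_t(u)$. Since $z$ is a $Z$-valued martingale, $\bE\Rad^2(z)\le\beta^2(Z)$.
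\end{proof}

\paragraph{Solving $(P)$ and $(D)$.}
Propositions \ref{prop:main} and \ref{prop:exist}, with $\phi_t=F(x_t,\cdot)$, give our first result.
\begin{theorem}\label{thm:general}
Let $X,Y,a,\psi$, the norms, and a number $\cL$ satisfying {\rm(\ref{L})} be given. For every $T$ there is a deterministic method that accesses $A$ only through $T+1$ products with $A$ and $T$ products with $A^*$, and returns $(\widehat x,\widehat y)\in X\times Y$ with
\[
\Gap(\widehat x,\widehat y)\le\frac{\cL\,\beta(X)\,\beta(Y)}{T}.
\]
\end{theorem}

\begin{remark}{\rm
The UMD constant of a norm is the least $U$ such that
\[
\bE\Big\|\sum_t\pm d_t\Big\|^2\le U^2\,\bE\Big\|\sum_td_t\Big\|^2
\]
for all martingale difference sequences $d_0,d_1,\dots,d_N$ and all fixed signs. If $Z$ lies in a ball of radius $R$, then $\beta(Z)\le UR$. Thus Theorem \ref{thm:general} gives a dimension-free rate $1/T$ for subsets of balls of any two UMD spaces.

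One has $U=1$ for Euclidean norms. For the $\ell_p$ and Schatten $p$-norms with $1<p<\infty$, one has $U\le O(1)\max\{p,p/(p-1)\}$; see \cite{Bur,Ran} and \cite[Section 4.2]{HNVW}. For vectors or matrices of order $n$, moving $p$ to the nearest point of $[1+1/\ln(3n),\,1+\ln(3n)]$ changes the norm by an absolute factor. Hence $U\le O(1)\ln(2n)$ for all $p\in[1,\infty]$.}
\end{remark}

\subsection{Stable selectors, II: multiscale Mirror Descent}\label{sec:multi}
\subsubsection{Preliminaries}
Let $(\|\cdot\|,\omega)$ be a proximal setup for $Z$, of size $\Omega$. Put
\begin{align*}
z(\theta)&=\argmax_{z\in Z}[\langle\theta,z\rangle-\omega(z)],\\
V(\theta,u)&=\max_{z\in Z}[\langle\theta,z\rangle-\omega(z)]-[\langle\theta,u\rangle-\omega(u)].
\end{align*}
Computing $z(\theta)$ is one prox-mapping. The function $V$ is convex in $\theta$. For $u\in Z$ it satisfies $V(0,u)\le\Omega^2/2$ and $V(\theta,u)\ge\frac12\|u-z(\theta)\|^2$. Direct substitution gives
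\begin{equation}\label{three}
\langle\theta'-\theta,z(\theta)-u\rangle=V(\theta',u)-V(\theta,u)-V(\theta',z(\theta)).
\end{equation}

In the \emph{entropy setup}, $Z$ is any convex compact subset of the spectrahedron $\{z\succeq0:\Tr z=1\}$ of order $n$, the norm is the nuclear norm, and $\omega(z)=\Tr(z\ln z)$. Strong convexity is the quantum Pinsker inequality, and $\Omega^2\le2\ln n$. Diagonal matrices give subsets of the simplex. By restricting to the range of a relative interior point, we may assume that $Z$ contains a positive definite matrix. In this setup
\begin{equation}\label{hell}
V(\theta,u)\ge\|u^{1/2}-z(\theta)^{1/2}\|_F^2,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm.

To see this, note that $z=z(\theta)$ is positive definite, because $\omega$ has slope $-\infty$ at a singular matrix in the direction of a positive definite one. The optimality condition for $z$ then gives $V(\theta,u)\ge\Tr(u\ln u-u\ln z)$. Let $u=\sum_ia_iP_i$ and $z=\sum_jb_jQ_j$ be spectral decompositions. The last trace equals
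\[
\sum_{i,j}\Tr(P_iQ_j)\,[a_i\ln(a_i/b_j)-a_i+b_j].
\]
The scalar inequality $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ now yields (\ref{hell}).

\subsubsection{Construction}
The parameters are an integer $J\ge0$ and a real $\nu>0$. For each level $j=0,\dots,J$, split the rounds $1,2,\dots$ into consecutive \emph{blocks} of length $2^j$. The selector generates vectors $\theta_t$. Let $\bar\theta_t^j$ be the average of these vectors over the level $j$ block preceding the one that contains $t$. In the first block, put $\bar\theta_t^j=0$.

Start with $z_0=z(0)$. On receiving an affine function with gradient $g_t$, define $\theta_t$ and $z_t$ by
\begin{equation}\label{update}
\nu\sum_{j=0}^J2^{-j}(\bar\theta^j_t-\theta_t)=g_t,\qquad z_t=z(\theta_t).
\end{equation}
A round takes one prox-mapping and $O(J+1)$ vector operations. The memory is $O(J+1)$ vectors. For $J=0$ this is the usual dual averaging recurrence. A single averaged anchor of this kind is used for variance reduction in \cite{AM}; we use one at every time scale.

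\subsubsection{Efficiency estimate}
\begin{proposition}\label{prop:multi}
Given $N$, choose $J$, $\bar\Omega$ and $\beta$ in one of two ways.
\begin{itemize}
\item[\rm(i)] For an arbitrary setup, let $\tau$ be such that $\bE\|\sum_{t=1}^N\xi_tv_t\|^2\le\tau^2\sum_{t=1}^N\|v_t\|^2$ for all vectors $v_t$. Put $J=0$, $\bar\Omega=\Omega$ and $\beta=\tau\Omega$. One can always take $\tau=\sqrt N$, and for a Euclidean norm $\tau=1$.
\item[\rm(ii)] For the entropy setup, put
\[
J=\lceil\log_2N\rceil,\qquad\bar\Omega^2=1+(J+1)\Omega^2/2,\qquad\beta=2\sqrt{J+1}\;\bar\Omega^2.
\]
\end{itemize}
Then, for every $\lambda>0$, the selector {\rm(\ref{update})} with $\nu=\lambda\beta/\bar\Omega^2$ is stable of order 1 with constant $\beta$ and weight $\lambda$.
\end{proposition}
\begin{proof}
In case (ii) we may assume $N=2^J$, by adding zero inputs. Put $K=J+1$ and
\[
\cD=\sum_{j=0}^J\sum_{t=1}^N2^{-j}V(\bar\theta_t^j,z_t).
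\]

$1^0$. By (\ref{update}) and (\ref{three}), for $u\in Z$,
\[
\sum_t\langle g_t,z_t-u\rangle=\nu\sum_j\sum_t2^{-j}[V(\bar\theta_t^j,u)-V(\theta_t,u)]-\nu\cD.
\]
By convexity, the average of $V(\theta_t,u)$ over a block is at least the value of $V(\cdot,u)$ at the anchor of the next block. For each $j$ the inner sum therefore telescopes, and is at most $V(0,u)$. Hence
\begin{equation}\label{diss}
\Res\le\nu[K\Omega^2/2-\cD].
\end{equation}
Note also that $z(\bar\theta^0_t)=z_{t-1}$.

$2^0$. In case (i), $\cD\ge\frac12\sum_t\|z_t-z_{t-1}\|^2\ge\Rad^2(z)/(2\tau^2)$. Thus
\[
\Res\le\frac{\nu}{2\tau^2}[\beta^2-\Rad^2(z)]\le\frac{\nu\beta}{\tau^2}[\beta-\Rad(z)]=\lambda[\beta-\Rad(z)].
\]

$3^0$. In case (ii), we first show that one matrix of moderate trace dominates the whole trajectory. Put $s_t=z_t^{1/2}$ and $\bar s=N^{-1}\sum_{t=1}^Ns_t$, so that $\|\bar s\|_F\le1$. For a block $I$ of level $j\ge1$ with halves $I',I''$, let
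\[
h_I=2^{-j}\Big[\sum_{t\in I'}s_t-\sum_{t\in I''}s_t\Big].
\]
The matrix $z(\bar\theta_t^j)^{1/2}$ is the same for all $t\in I$, and subtracting it from each $s_t$ leaves $h_I$ unchanged. By Jensen's inequality and (\ref{hell}),
\[
\|h_I\|_F^2\le2^{-j}\sum_{t\in I}V(\bar\theta_t^j,z_t).
\]
Summing over all blocks of levels $1,\dots,J$ gives $\sum_I\|h_I\|_F^2\le\cD$.

For $t\ge1$, the Haar expansion $s_t=\bar s+\sum_{I\ni t}\pm h_I$ has $K$ terms. Symmetric matrices satisfy $(\sum_{k=1}^Kb_k)^2\preceq K\sum_{k=1}^Kb_k^2$. As in the proof of the Rademacher--Menshov theorem, we conclude that for $0\le t\le N$
\[
z_t\preceq m:=z_0+K\Big[\bar s^2+\sum_Ih_I^2\Big],\qquad\Tr m\le K(2+\cD).
\]

$4^0$. Since $s_t^2\preceq m$, we have $s_t=m^{1/2}c_t=c_t^\top m^{1/2}$, where $c_t$ has spectral norm at most 1. Let $d_t=s_t-s_{t-1}$. The level 0 terms of $\cD$ and (\ref{hell}) give $\sum_t\|d_t\|_F^2\le\cD$. From $z_t-z_{t-1}=s_td_t+d_ts_{t-1}$ we get
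\[
\sum_t\xi_t(z_t-z_{t-1})=m^{1/2}\Big[\sum_t\xi_tc_td_t\Big]+\Big[\sum_t\xi_td_tc_{t-1}^\top\Big]m^{1/2}.
\]
Each bracket has expected squared Frobenius norm at most $\cD$. The nuclear norm of a product is at most the product of the Frobenius norms. Therefore
\[
\Rad(z)\le2\sqrt{\cD\Tr m}\le2\sqrt{K\cD(2+\cD)}\le2\sqrt K(1+\cD).
\]
Since $\nu=2\sqrt K\lambda$, inequality (\ref{diss}) gives
\[
\Res\le\nu[\bar\Omega^2-(1+\cD)]\le\lambda[\beta-\Rad(z)].\qedhere
\]
\end{proof}

\subsection{Stable selectors, III: direct products}
Taking a product of $M$ sets multiplies the size of a proximal setup by about $\sqrt M$. For selectors the loss is only logarithmic.

\subsubsection{Construction}
Let $Z=Z_1\times\dots\times Z_M$, with the norm $\max_i\|z^i\|_{(i)}$. Suppose that each $Z_i$ has diameter at most 2. Suppose also that, for horizon $N$ and every weight, each $Z_i$ has a selector that is stable of order 1 with constant $\beta\ge1$. Given $\lambda>0$, put
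\[
c=3\sqrt{2+\ln M},\qquad S=\lceil\log_2(4c^2MN)\rceil,\qquad\lambda_s=2^s\lambda/M.
\]
Each factor processes its own component of the input, in \emph{phases} $s=0,\dots,S$. In phase $s$ it runs a fresh copy of its selector with weight $\lambda_s$. A phase $s<S$ ends after the first round at which the residual of this copy is at most $-2\lambda_s\beta$. Testing this takes one linear optimization over $Z_i$. Phase $S$ never ends.

\subsubsection{Efficiency estimate}
\begin{proposition}\label{prop:product}
This selector on $Z$ is stable of order 2 with constant $13cS\beta$ and weight $\lambda$.
\end{proposition}
The proof is in Appendix \ref{app:product}.

\paragraph{Solving $(P)$ and $(D)$.}
We apply the construction to both domains.
\begin{theorem}\label{thm:products}
Let each of $X,Y$ be a direct product of unit Euclidean balls, standard simplices and spectrahedra, and let $\psi$ be affine. Let $n=\dim E_x+\dim E_y$, and let $\cL>0$ satisfy
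\begin{equation}\label{natural}
\cL\ge\frac14\max_{x,x'\in X,\ y,y'\in Y}\langle x-x',A(y-y')\rangle.
\end{equation}
In particular, any $\cL\ge\max_{X\times Y}|\langle x,Ay\rangle|$ is allowed. Then $T$ steps of an explicit deterministic algorithm give
\[
\Gap(\widehat x,\widehat y)\le O(1)\,\frac{\cL\ln^8(nT)}{T}.
\]
A step takes one product with each of $A$ and $A^*$, $O(1)$ eigenvalue decompositions for each spectrahedral factor, and $O(n\ln(2T))$ further operations.
\end{theorem}
\begin{proof}
Give the factors their Euclidean, $\ell_1$ and nuclear norms. On ${\rm span}(Z_i-Z_i)$, the unit ball of each of these norms is $\frac12(Z_i-Z_i)$. The same is then true of the products, so (\ref{natural}) implies (\ref{L}).

For $N\le2T$, Proposition \ref{prop:multi} supplies selectors on the factors with constant $O(1)\ln^{5/2}(nT)$. Proposition \ref{prop:product} turns them into selectors of order 2 on $X$ and $Y$, with constant $O(1)\ln^4(nT)$. It remains to apply Proposition \ref{prop:main}(ii) with $\eta=0$.
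\end{proof}

\begin{remark}{\rm
The right-hand side of (\ref{natural}) is unchanged when a domain is represented as an affine image of another set. So the theorem also covers products and Minkowski sums of $\ell_1$ balls and nuclear norm balls. Moreover, $\cL$ need not be known. The gap is computable by linear optimization over $X$ and $Y$, so one can try $\cL=\epsilon,2\epsilon,4\epsilon,\dots$ until the gap is at most $\epsilon$.}
\end{remark}

\section{Domains given by a Linear Optimization oracle}\label{sec:LO}
We return to the oracle model of \cite{CJN}. Let $\|\cdot\|_x=\|\cdot\|_{\infty|2}$, and let $X$ be any convex compact subset of the ball of radius $R$, given by an LO oracle. The set $Y$ has a proximal setup. The function $\psi$ is given by a first order oracle whose subgradients have dual norm at most $L_\psi$. Throughout this section, $\|A\|$ may be replaced by a known positive upper bound.

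\subsection{Construction}
We run scheme (a)--(c). Let $\beta$ and $\bar\Omega$ be given by Proposition \ref{prop:multi} for $Z=Y$ and $N=T$. Put
\[
\lambda=7R\|A\|,\qquad\eta=\lambda\beta/T.
\]
On $Y$ we use the selector (\ref{update}) with weight $\lambda$. Its input at step $t$ is $\langle x_t,Ay+a\rangle+\ell_t(y)$, where $\ell_t$ is an affine function such that
\begin{equation}\label{innerY}
\ell_t\le\psi\ \text{ on }Y,\qquad\psi(y_t)-\ell_t(y_t)\le\eta.
\end{equation}

On $X$ we use a block version of AdaGrad \cite{DHS,MS}, driven by the prediction errors $\delta_t$ as in \cite{MY}. Put
\[
\sigma_t^i=\Big(\sum_{s=1}^t\|\delta_s^i\|_2^2\Big)^{1/2},\qquad
\Sigma_t=\sum_{i=1}^M\sigma_t^i,\qquad
|u|_t^2=\frac1{2R}\sum_{i=1}^M\sigma_t^i\|u^i\|_2^2.
\]
For $z\in X$ and $w\in E_x$, let $q(u)=\langle w,u\rangle-\frac12|u-z|_t^2$. Denote by $\Pi_t(z,w)$ a point $z^+\in X$ such that
\begin{equation}\label{innerX}
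\max_{u\in X}\langle\nabla q(z^+),u-z^+\rangle\le\frac{R\Sigma_t}{2T}.
\end{equation}
Starting from any $x_0^+\in X$, steps (a) and (c) are
\[
x_t=\Pi_{t-1}(x_{t-1}^+,Ay_{t-1}+a),\qquad x_t^+=\Pi_t(x_t,\delta_t).
\]
Conditions (\ref{innerY}) and (\ref{innerX}) are met by inner loops that do not involve $A$. This is the sliding idea of \cite{Lan16,LZ}.

\begin{lemma}\label{lem:inner}
A point satisfying {\rm(\ref{innerX})} can be found with $O(T)$ LO calls. A function satisfying {\rm(\ref{innerY})} can be found with $O(1)[1+L_\psi^2\bar\Omega^2/(T\eta^2)]$ prox-mappings and calls to the oracle for $\psi$.
\end{lemma}
The proof is in Appendix \ref{app:inner}.

\subsection{Efficiency estimate}
\begin{theorem}\label{thm:LO}
The algorithm returns $(\widehat x,\widehat y)\in X\times Y$ with
\[
\Gap(\widehat x,\widehat y)\le\epsilon_T:=\frac{14R\|A\|\beta}{T}.
\]
It uses $2T+1$ products with $A$ and $A^*$, $O(T^2)$ LO calls, and $O(T+L_\psi^2\bar\Omega^2/\epsilon_T^2)$ prox-mappings and calls to the oracle for $\psi$. In particular, accuracy $\epsilon$ is reached with
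\begin{itemize}
\item $T=\lceil14R\|A\|\Omega_Y/\epsilon\rceil$ if $\|\cdot\|_y$ is Euclidean;
\item $T=O(1)\kappa\ln^{3/2}\kappa$, where $\kappa=2+R\|A\|(1+\Omega_Y^2)/\epsilon$, in the entropy setup.
\end{itemize}
If $X$ is the whole ball, the LO calls can be replaced by $O(\dim E_x)$ operations per step. If $\psi$ is affine, one prox-mapping per step suffices.
\end{theorem}
\begin{proof}
$1^0$. Condition (\ref{innerX}) says that for all $u\in X$
\[
\langle w,u-z^+\rangle\le\tfrac12|u-z|_t^2-\tfrac12|u-z^+|_t^2-\tfrac12|z^+-z|_t^2+\frac{R\Sigma_t}{2T}.
\]
Add these inequalities over the $2T$ moves. We have $|\cdot|_0=0$ and
\[
\tfrac12|u-x_t|_t^2-\tfrac12|u-x_t|_{t-1}^2\le R(\Sigma_t-\Sigma_{t-1}).
\]
The tolerances add up to at most $R\Sigma_T$. It follows that
\[
\Res_X\le2R\Sigma_T-\tfrac12\sum_t|x_t^+-x_t|_t^2.
\]
Maximizing in each block, with the convention $0/0=0$, gives
\[
\langle x_t^+-x_t,\delta_t\rangle-\tfrac12|x_t^+-x_t|_t^2\le R\sum_i\frac{\|\delta_t^i\|_2^2}{\sigma_t^i}\le2R(\Sigma_t-\Sigma_{t-1}).
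\]
Hence
\begin{equation}\label{leader}
\Res_X+\sum_t\langle x_t^+-x_t,\delta_t\rangle\le4R\Sigma_T.
\end{equation}

$2^0$. Let $\zeta_i=\|\sum_t\xi_t\delta_t^i\|_2$. Expanding the powers gives $\bE\zeta_i^2=(\sigma_T^i)^2$ and $\bE\zeta_i^4\le3(\sigma_T^i)^4$. By H\"older's inequality, $\sigma_T^i\le\sqrt3\,\bE\zeta_i$. The norm dual to $\|\cdot\|_{\infty|2}$ is the sum of the Euclidean norms of the blocks. Therefore
\[
\Sigma_T\le\sqrt3\,\bE\Big\|A\sum_t\xi_t(y_t-y_{t-1})\Big\|_{x,*}\le\sqrt3\,\|A\|\Rad_Y.
\]
Since $4\sqrt3<7$, the left-hand side of (\ref{leader}) is at most $\lambda\Rad_Y$. Proposition \ref{prop:multi} gives $\Res_Y\le\lambda(\beta-\Rad_Y)$. By (\ref{main}), the gap is at most $\lambda\beta/T+\eta=\epsilon_T$.

$3^0$. The oracle counts follow from Lemma \ref{lem:inner}, and the values of $T$ follow from the values of $\beta$ in Proposition \ref{prop:multi}. If $X$ is the whole ball, $q$ is maximized in closed form, block by block. If $\psi$ is affine, take $\ell_t=\psi$.
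\end{proof}

\paragraph{Discussion.}
For an arbitrary proximal setup on $Y$, the theorem gives $\Gap\le14\tau R\|A\|\Omega_Y/T$ with $\tau\le\sqrt T$. As a bound on the number of products, this is never worse than (\ref{old}), up to an absolute factor. For the $\ell_1$ and nuclear norms in high dimension $\tau=\sqrt T$, so this estimate alone gains nothing. The multiscale anchors are what remove the factor $\sqrt T$ in those cases. We do not know whether the rate $\widetilde O(1/T)$ holds for every proximal setup on $Y$.

\section{Application examples}\label{sec:ex}
\subsection{Spectral norm regression under an $\infty|2$ norm constraint}
Consider the problem
\[
\min\{\|Bx-b\|_{\rm op}:\ \|x\|_{\infty|2}\le R\},
\]
where $Bx$ and $b$ are $p\times q$ matrices and $\|\cdot\|_{\rm op}$ is the spectral norm. It belongs to the family studied in \cite[Section 5.3]{CJN}. Let $L=\max\{\|Bx\|_{\rm op}:\|x\|_{\infty|2}\le R\}$. The bounds of \cite{CJN} give $O(1)L^2\ln(p+q)/\epsilon^2$ steps at best.

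The spectral norm of $W$ is the largest eigenvalue of $\left[\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right]$. So we can take $Y$ to be the spectrahedron of order $p+q$, with linear $\psi$ and $R\|A\|=L$. Theorem \ref{thm:LO} gives
\[
O(1)\kappa\ln^{3/2}\kappa\ \text{ steps},\qquad\kappa=2+L\ln(p+q)/\epsilon.
\]
Each step uses one product with $B$, one with $B^*$ and one prox-mapping on $Y$.

The following instance separates this bound from the earlier ones. Minimize
\[
\lambda_{\max}\Big(C+\sum_{i,j=1}^kx_{ij}A_{ij}\Big)\quad\text{over }x\in[-1,1]^{k\times k}.
\]
Here $C$ is any symmetric matrix, $A_{ij}=e_{i0}e_{ij}^\top+e_{ij}e_{i0}^\top$, and the vectors $e_{ij}$, $1\le i\le k$, $0\le j\le k$, form an orthonormal basis. The matrix $\sum x_{ij}A_{ij}$ is block diagonal, and its $i$-th block has norm $(\sum_jx_{ij}^2)^{1/2}$. Thus $\|A\|=\sqrt k$, and for $\epsilon=1$ our bound is $\widetilde O(\sqrt k)$. Each of the earlier bounds is at least of order $k$:
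\begin{itemize}
\item The bound (\ref{old}) requires order $\|A\|^2=k$ steps.
\item The parameter of \cite{JT} is $\|\sum_{i,j}|A_{ij}|\|_{\rm op}=k$.
\item The Mirror Prox parameter $\|A\|\Omega_X\Omega_Y$ is at least $k$ for \emph{every} choice of norms and setups.
\end{itemize}
For the last claim, let $u_{ij}$ be the coordinate vectors of $E_x$. Strong convexity along the partial sums of $\sum\xi_{ij}u_{ij}$ gives $\Omega_X^2\ge\sum_{i,j}\|u_{ij}\|_x^2$. The matrix $A_{ij}$ has eigenvalues $1$ and $-1$, and $Y$ has diameter at most $2\Omega_Y$. Hence $\|A\|\,\|u_{ij}\|_x\,\Omega_Y\ge1$ for each of the $k^2$ pairs $(i,j)$.

\subsection{Multi-class classification}
In \cite[Section 5.3]{CJN}, the empirical multi-class hinge loss with $M$ classes and feature vectors in the unit Euclidean ball is minimized over $\|x\|_{\infty|2}\le R$. In the representation given there, $\psi$ is linear and $Y$ is a subset of a simplex with the entropy setup. Moreover $\|A\|\le2$ and $\Omega_Y^2\le2\ln M$. The resulting bound is $O(1)R^2\ln M/\epsilon^2$ steps.

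With the same prox-mapping, Theorem \ref{thm:LO} gives $O(1)\kappa\ln^{3/2}\kappa$ steps, where $\kappa=2+R\ln M/\epsilon$. This bound is also independent of the sample size and of the number of features.

\subsection{Games with many decisions on each side}
Let $X$ and $Y$ be products of simplices. This is the form of a zero-sum game in which each player has a private type and chooses a mixed action for every type. Suppose only that the total expected payoff $\langle x,Ay\rangle$ lies in $[-1,1]$. In the norms with unit balls $\frac12(X-X)$ and $\frac12(Y-Y)$, the sizes of all proximal setups grow at least as the square root of the number of types. The bound (\ref{old}) is then polynomial in this number. Theorem \ref{thm:products} finds an $\epsilon$-equilibrium in $\widetilde O(1/\epsilon)$ steps, each of nearly linear cost in the size of the data.

\appendix
\section{Appendix: Proofs}
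\subsection{Proof of Proposition \ref{prop:product}}\label{app:product}
For factor $i$, let $r_i$ be the value of $\Rad$ for the copy run in phase $S$, with $r_i=0$ if this phase has no rounds. Put $r=\max_ir_i$. Since the diameters are at most 2, we have $r\le2N$.

$1^0$. The residual $\Res_i$ of factor $i$ is at most the sum of the residuals of its phases. If no phase has ended, this sum is at most $\lambda_0\beta$.

Otherwise, let $s\ge1$ be the current phase, which may be empty. All ended phases contribute negative amounts, and phase $s-1$ contributes at most $-2\lambda_{s-1}\beta=-\lambda_s\beta$. The current phase contributes at most $\lambda_s\beta$, and at most $\lambda_S(\beta-r_i)$ if $s=S$.

In all cases $\Res_i\le\lambda_0\beta-\lambda_Sr_i$. Since the inputs are affine and $\lambda_S\ge4c^2N\lambda$,
\begin{equation}\label{prodres}
\Res=\sum_i\Res_i\le\lambda[\beta-4c^2Nr].
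\end{equation}

$2^0$. Consider a nonempty phase $s<S$, and omit its last round. The residual of the remaining rounds exceeds $-2\lambda_s\beta$, so by (\ref{stable}) their $\Rad$ is at most $3\beta$. Restoring the last increment adds at most 2. Replacing the initial point of the copy by the last output of the preceding phase also adds at most 2.

By the triangle inequality over the phases, the full trajectory of factor $i$ satisfies
\[
\Rad_i\le S(3\beta+4)+r_i+2\le9S\beta+r.
\]

$3^0$. The Kahane--Khintchine inequality \cite[Chapter 1]{PG} states that in any normed space, for $q\ge2$,
\[
\Big(\bE\Big\|\sum_t\xi_tv_t\Big\|^q\Big)^{1/q}\le\sqrt{q-1}\,\Big(\bE\Big\|\sum_t\xi_tv_t\Big\|^2\Big)^{1/2}.
\]
Take $q=2+\ln M$ and bound the maximum over the factors by their $\ell_q$ sum. This gives
\[
\Rad\le M^{1/q}\sqrt q\,\max_i\Rad_i\le c(9S\beta+r).
\]
Since $r\le2N$, it follows that $\Rad^2\le162c^2S^2\beta^2+4c^2Nr$. Together with (\ref{prodres}), we obtain
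\[
\Res\le\lambda[\beta+162c^2S^2\beta^2-\Rad^2]\le\lambda[(13cS\beta)^2-\Rad^2].
\]
This is the claim.\qed

\subsection{Proof of Lemma \ref{lem:inner}}\label{app:inner}
Both inner loops are conditional gradient methods, and the argument is standard \cite{Jag,Bach}.

$1^0$. Let $\alpha_k=2/(k+2)$. Suppose that for $k\ge0$
\begin{equation}\label{rec}
0\le h_k\le\gamma_k,\qquad h_{k+1}\le h_k-\alpha_k\gamma_k+\alpha_k^2C/2.
\end{equation}
Induction gives $h_k\le2C/(k+2)$ for $k\ge1$. Sum (\ref{rec}) over $m\le k<2m$, where $m\ge1$. This gives $\sum\alpha_k\gamma_k\le4C/m$, while $\sum\alpha_k\ge2/3$. Hence $\gamma_k\le6C/m$ for some $k<2m$.

$2^0$. Consider (\ref{innerX}). If $\Sigma_t=0$, then $q$ is linear and one LO call suffices. Otherwise, start from $u_0=z$. Let $v_k$ be the LO answer for $\nabla q(u_k)$, and put $u_{k+1}=u_k+\alpha_k(v_k-u_k)$.

Since $|v_k-u_k|_t^2\le2R\Sigma_t$, relation (\ref{rec}) holds with
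\[
h_k=\max_Xq-q(u_k),\qquad\gamma_k=\langle\nabla q(u_k),v_k-u_k\rangle,\qquad C=2R\Sigma_t.
\]
Taking $m=24T$, we see that some $u_k$ with $k<48T$ satisfies (\ref{innerX}).

$3^0$. Consider (\ref{innerY}). By (\ref{update}), the output that corresponds to an affine function $\ell$ is the minimizer $y(\ell)$ of $\ell+\Theta$ on $Y$, where
\[
\Theta(y)=\langle A^*x_t,y\rangle+\nu\sum_{j=0}^J2^{-j}[\omega(y)-\langle\bar\theta_t^j,y\rangle].
\]
This function is strongly convex with modulus $\nu$.

Start from any linearization $\ell^0$ of $\psi$. Given $\ell^k$, let $y^k=y(\ell^k)$, let $\widetilde\ell^k$ be the linearization of $\psi$ at $y^k$, and put $\ell^{k+1}=(1-\alpha_k)\ell^k+\alpha_k\widetilde\ell^k$. All these functions are minorants of $\psi$, and their gradients have dual norm at most $L_\psi$. Put
\[
\gamma_k=\psi(y^k)-\ell^k(y^k),\qquad h_k=\min_Y(\psi+\Theta)-\min_Y(\ell^k+\Theta).
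\]
Then $0\le h_k\le\gamma_k$. For $v\in Y$,
\[
(\ell^{k+1}+\Theta)(v)\ge\min_Y(\ell^k+\Theta)+\frac\nu2\|v-y^k\|_y^2+\alpha_k\gamma_k-2\alpha_kL_\psi\|v-y^k\|_y.
\]
Minimizing over $\|v-y^k\|_y$ gives (\ref{rec}) with $C=4L_\psi^2/\nu$. So $\gamma_k\le\eta$ within $O(1)[1+L_\psi^2/(\nu\eta)]$ iterations, and we then take $\ell_t=\ell^k$. Finally, $\nu=\lambda\beta/\bar\Omega^2=T\eta/\bar\Omega^2$, which gives the stated count.\qed

\begin{thebibliography}{99}
\bibitem{AABR} J.~Abernethy, A.~Agarwal, P.~Bartlett, A.~Rakhlin. A stochastic view of optimal regret through minimax duality. \emph{COLT}, 2009.
\bibitem{AM} A.~Alacaoglu, Y.~Malitsky. Stochastic variance reduction for variational inequality methods. \emph{COLT}, 2022.
\bibitem{Bach} F.~Bach. Duality between subgradient and conditional gradient methods. \emph{SIAM J. Optim.} 25, 2015.
\bibitem{Bur} D.~Burkholder. Boundary value problems and sharp inequalities for martingale transforms. \emph{Ann. Probab.} 12, 1984.
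\bibitem{CT} G.~Chen, M.~Teboulle. A proximal-based decomposition method for convex minimization problems. \emph{Math. Program.} 64, 1994.
\bibitem{CJN} B.~Cox, A.~Juditsky, A.~Nemirovski. Dual subgradient algorithms for large-scale nonsmooth learning problems. \emph{Math. Program.} 148, 2014; arXiv:1302.2349.
\bibitem{PG} V.~de la Pe\~na, E.~Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.
\bibitem{DHS} J.~Duchi, E.~Hazan, Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{J. Mach. Learn. Res.} 12, 2011.
\bibitem{FRS} D.~Foster, A.~Rakhlin, K.~Sridharan. ZigZag: a new approach to adaptive online learning. \emph{COLT}, 2017.
\bibitem{GS} K.-H.~Giang-Tran, S.~Shafiee. Projection-free algorithms for nonsmooth stochastic convex-concave saddle-point problems. arXiv:2609.35275, 2026.
\bibitem{GN} C.~Guzm\'an, A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity} 31, 2015.
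\bibitem{HNVW} T.~Hyt\"onen, J.~van Neerven, M.~Veraar, L.~Weis. \emph{Analysis in Banach Spaces}, Vol.~I. Springer, 2016.
\bibitem{Jag} M.~Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{ICML}, 2013.
\bibitem{JT} A.~Jambulapati, K.~Tian. Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. \emph{NeurIPS}, 2023.
\bibitem{KOS} I.~Karmarkar, L.~O'Carroll, A.~Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
\bibitem{Lan13} G.~Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
\bibitem{Lan16} G.~Lan. Gradient sliding for composite optimization. \emph{Math. Program.} 159, 2016.
\bibitem{LZ} G.~Lan, Y.~Zhou. Conditional gradient sliding for convex optimization. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{Log} T.~Loginov, A.~Gasnikov, Y.~Dorn, A.~Shestakov, N.~Tupitsa, O.~Osmanov, D.~Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
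\bibitem{MG} D.~Mart\'inez-Rubio, C.~Guzm\'an. Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.
\bibitem{MS} H.~B.~McMahan, M.~Streeter. Adaptive bound optimization for online convex optimization. \emph{COLT}, 2010.
\bibitem{MY} M.~Mohri, S.~Yang. Accelerating online convex optimization via adaptive prediction. \emph{AISTATS}, 2016.
\bibitem{Nem92} A.~Nemirovski. Information-based complexity of linear operator equations. \emph{J. Complexity} 8, 1992.
\bibitem{Nem04} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.} 15, 2004.
\bibitem{NOR} A.~Nemirovski, S.~Onn, U.~Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.} 35, 2010.
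\bibitem{Nes} Y.~Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.} 103, 2005.
\bibitem{OX} Y.~Ouyang, Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.} 185, 2021.
\bibitem{RS} A.~Rakhlin, K.~Sridharan. Optimization, learning, and games with predictable sequences. \emph{NIPS}, 2013.
\bibitem{Ran} N.~Randrianantoanina. Non-commutative martingale transforms. \emph{J. Funct. Anal.} 194, 2002.
\bibitem{She} J.~Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. \emph{STOC}, 2017.
\bibitem{WA} J.-K.~Wang, J.~Abernethy. Acceleration through optimistic no-regret dynamics. \emph{NeurIPS}, 2018.
\end{thebibliography}
\end{document}
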